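# Leverage Scores and Density by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauwels, Bach and Vert showed that, for vanishing regularization, the kernel leverage score of a point is asymptotically an explicit function of the density at that point. We give a short proof of their theorem under its original assumptions. We expand the objective defining the regularized Christoffel function around the minimizer for Lebesgue measure and complete a square under the integral sign. This gives a non-asymptotic two-sided inequality, from which the theorem follows directly. We also shorten the verification of the assumptions for Sobolev-type kernels, and obtain a rate of convergence for them.

## 1 Introduction

Leverage scores measure the influence of individual observations on a ridge estimate. For kernel methods, they provide sampling distributions for low rank approximation [1] and for quadrature [2]. It is therefore useful to know how they depend on the distribution of the data.

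Pauwels, Bach and Vert [7] studied this question through the reciprocal of the population leverage score, the *regularized Christoffel function* $C_\lambda$. Their main theorem concerns translation invariant kernels with a localization property. It states that
$$C_\lambda(z)\sim p(z)\,D\big(\lambda/p(z)\big)\qquad\text{as }\lambda\to0,$$
wherever the density $p$ is continuous and positive. Here $D$ is the Christoffel function of Lebesgue measure. For a Sobolev space of order $s>d/2$ on $\mathbb R^d$, leverage scores are thus asymptotically proportional to $p(z)^{d/(2s)-1}$.

The difficult half of the theorem is the lower bound. In [7], it is obtained from an auxiliary problem on a shrinking ball. That problem is solved by inverting an operator and compared with the Lebesgue problem through a resolvent identity, and the resulting error is controlled by an a priori estimate on the auxiliary minimizer. Our contribution is to replace these steps by the scalar inequality
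$$at^2+2bt\ge -b^2/a\qquad(a>0).$$
The outcome is as follows.

(i) The theorem is proved in full from one Fourier computation and one completed square. No result of [7] is assumed.

(ii) For Sobolev-type kernels, localization follows from a logistic differential equation and Parseval's formula. This replaces two applications of the Faà di Bruno formula in [7].

(iii) The central inequality holds for every $\lambda>0$, so it also gives a rate when $p$ is regular at $z$.

**Organization of the paper.** Section 2 recalls the definition and discusses earlier work. Section 3 contains the statements, and Section 4 illustrates the central inequality on a solvable example. Complete proofs are in Appendix A. The main theorem needs only Appendices A.1 and A.2.

**Notations.** Integrals are over $\mathbb R^d$ with respect to Lebesgue measure unless a domain is shown. We write $\hat f(\omega)=\int f(x)e^{-ix^\top\omega}dx$, so that Parseval's formula reads $\int|f|^2=(2\pi)^{-d}\int|\hat f|^2$. The letter $M$ denotes a positive constant which may change from line to line and never depends on $\lambda$, $x$ or $\omega$.

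## 2 The variational problem

### 2.1 Definition

Let $k$ be a real-valued positive definite kernel on $\mathbb R^d$, with real reproducing kernel Hilbert space (RKHS) $\mathcal H$, and let $p\ge0$ be a weight.

**Definition 1** ([7]). For $\lambda>0$ and $z\in\mathbb R^d$, the regularized Christoffel function is
$$C_{\lambda,p}(z)=\inf\big\{J_p(f):\ f\in\mathcal H,\ f(z)=1\big\},\qquad J_p(f)=\int pf^2+\lambda\|f\|_{\mathcal H}^2 .$$

We write $C_\lambda$ when $p$ is fixed. The functional $J_1$ corresponds to the constant weight $1$, that is, to Lebesgue measure.

### 2.2 Relation with classical extremal problems

The classical Christoffel function minimizes $\int pf^2$ over polynomials of bounded degree with $f(z)=1$. Its asymptotic relation to $p$ has a long history; see [5] and the survey [9].

The two devices we use are classical. Expansion around a minimizer is the Pythagorean identity behind the Christoffel variational principle [9, Lemma 9.1]. Bounding an energy from below by dropping the constraints and minimizing the integrand pointwise is familiar from harmonic mean bounds for composite materials [6]. Such bounds involve the reciprocal of the weight, and here the weight may vanish away from $z$. We observe that the penalty raises the weight by a multiple of $\lambda$ everywhere, and that the localization assumption of [7] absorbs the resulting factor $1/\lambda$.

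### 2.3 Relation with other work on leverage scores

The quantity $1/C_\lambda(z)$ is the population leverage score at $z$ [7, Section 2.3]. Fanuel, Schreurs and Suykens [4] use this link to select Nyström landmarks.

Chen and Yang [3], building on Silverman's equivalent kernel [8], establish the same approximation formula for empirical leverage scores, with an error bound. Their theorem concerns Matérn kernels and Lipschitz densities, and relies on a localized Sobolev interpolation inequality. It addresses sampling error, which we do not, but it does not cover the general statement below. The only earlier proof of that statement known to us is the one in [7].

## 3 Comparing a density with Lebesgue measure

Assumptions 1 to 3 below are those of [7], with the same numbering.

### 3.1 Assumptions

**Assumption 1.**

1. We have $k(x,y)=q(x-y)$, where $q\in L^1(\mathbb R^d)$ is the inverse Fourier transform of a strictly positive function $\hat q\in L^1(\mathbb R^d)$.
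2. The function $p:\mathbb R^d\to[0,\infty)$ belongs to $L^1(\mathbb R^d)\cap L^\infty(\mathbb R^d)$.

Since $q$ is real and integrable, $\hat q$ is even and bounded. We use the standard description of the RKHS [10, Theorem 10.12]: $\mathcal H$ consists of the real continuous functions $f\in L^2(\mathbb R^d)$ with $\int|\hat f|^2/\hat q<\infty$, and
$$\langle f,g\rangle_{\mathcal H}=\frac1{(2\pi)^d}\int\frac{\hat f\,\overline{\hat g}}{\hat q}.\tag{1}$$
In particular, Parseval's formula gives
$$\|f\|_{\mathcal H}^2\ge c\int f^2,\qquad\text{where } c=1/\|\hat q\|_\infty>0.\tag{2}$$

### 3.2 Main result

The reference value is
$$D(\lambda)=\inf\big\{J_1(f):\ f\in\mathcal H,\ f(0)=1\big\}.$$
The formulas in the next lemma are those of [7, Lemma 1]. They are verified directly in Appendix A.2.

**Lemma 1.** *Let $u_\lambda=\hat q/(\hat q+\lambda)$. Then $D(\lambda)=(2\pi)^d/\int u_\lambda$, and the infimum is attained by the function $f_\lambda\in\mathcal H$ with $\hat f_\lambda=D(\lambda)u_\lambda$. Moreover, for all $h\in\mathcal H$ with $h(0)=0$,*
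$$J_1(f_\lambda+h)=D(\lambda)+J_1(h).\tag{3}$$
*In particular, $\int f_\lambda^2\le D(\lambda)$.*

The localization assumption asks that $f_\lambda$ concentrate near the origin.

**Assumption 2.** There are radii $\varepsilon(\lambda)\ge0$ such that, as $\lambda\to0$,
$$\varepsilon(\lambda)\to0\qquad\text{and}\qquad\int_{\|x\|\ge\varepsilon(\lambda)}f_\lambda^2=o\big(\lambda D(\lambda)\big).$$

**Theorem 1** (Pauwels, Bach and Vert [7, Theorem 1]). *Suppose that Assumptions 1 and 2 hold. If $p$ is continuous at $z$ and $p(z)>0$, then*
$$C_\lambda(z)\sim p(z)\,D\Big(\frac{\lambda}{p(z)}\Big)\qquad\text{as }\lambda\to0,\ \lambda>0.$$

**Proof sketch.** Normalize so that $z=0$ and $p(0)=1$, and expand $J_p(f_\lambda+h)$ using (3). Choosing $h=0$ gives an upper bound. Applying (2) to $h$ and completing the square at each point gives a lower bound. Together they read
$$-\int\frac{(p-1)^2}{p+c\lambda}\,f_\lambda^2\ \le\ C_\lambda(0)-D(\lambda)-\int(p-1)f_\lambda^2\ \le\ 0.\tag{4}$$
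The factors multiplying $f_\lambda^2$ are small near the origin and $O(1/\lambda)$ elsewhere. By Assumption 2, both integrals are $o(D(\lambda))$. The complete proof is in Appendix A.1.

**Remark 1.** The normalization, the test function $f_\lambda$, inequality (2) and the splitting at radius $\varepsilon(\lambda)$ all appear in [7]. The new step is the left inequality in (4). It removes the need for the truncated problem and the operator arguments of [7, Lemmas 4 and 5], and lets one estimate handle both sides.

**Remark 2.** A complementary result [7, Theorem 2] bounds $C_\lambda(z)$ from above when $p$ vanishes near $z$. It is independent of Theorem 1, and each of its two bounds already comes from a single test function. We do not revisit it.

### 3.3 Sobolev-type kernels

The following class contains the Sobolev kernels of integer order and the Laplace kernel.

**Assumption 3.** The kernel is as in Assumption 1, with $\hat q=P^{-\gamma}$ and $P=Q+R$. For some integer $s\ge1$:

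- $Q$ is a homogeneous polynomial of degree $2s$, strictly positive away from the origin;
- $R$ is a polynomial of degree less than $2s$, with $R\ge1$ on $\mathbb R^d$;
- $\gamma\ge1$ and $m:=2s\gamma>d$.

**Lemma 2.** *Under Assumption 3, set $q_0=(2\pi)^{-d}\int(1+Q^\gamma)^{-1}$.*

*(i) We have $D(\lambda)\sim\lambda^{d/m}/q_0$ as $\lambda\to0$.*

*(ii) For every integer $n\ge1$, there is a constant $M$ such that, for all $\lambda>0$,*
$$\int\|x\|^{2n}f_\lambda^2\le M\lambda^{2\min(1,\,n/m)}D(\lambda).$$

*(iii) Assumption 2 holds with $\varepsilon(\lambda)=\lambda^l$ whenever $0<l<1/(2\lceil m\rceil)$.*

The proof is in Appendix A.3. Since $\lceil m\rceil\le2\lceil s\gamma\rceil$, the threshold in (iii) exceeds the threshold $(1-d/m)/(8\lceil s\gamma\rceil)$ of [7, Lemma 2]. Theorem 1 and Lemma 2 immediately give the explicit asymptotic.

**Corollary 1** ([7, Corollary 1]). *Suppose that Assumptions 1 and 3 hold, and that $p$ is continuous and positive at $z$. Then, as $\lambda\to0$,*
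$$C_\lambda(z)\sim q_0^{-1}\,\lambda^{d/m}\,p(z)^{1-d/m}.$$

Inserting the moment bounds into (4) gives a rate.

**Corollary 2.** *Suppose in addition that $p(z+x)=p(z)+v^\top x+O(\|x\|^\beta)$ as $x\to0$, for some $v\in\mathbb R^d$ and $0<\beta\le2$. Then, as $\lambda\to0$,*
$$C_\lambda(z)=p(z)\,D\Big(\frac\lambda{p(z)}\Big)\Big(1+O\big(\lambda^{\beta/m}\big)\Big).$$

For $\beta=1$, this matches the term of order $\lambda^{1/m}$ in the relative error bound of [3] for Matérn kernels.

## 4 An explicit illustration

This example is not used in the proofs. Take $d=1$ and $q(x)=e^{-|x|}/2$, so that $\|f\|_{\mathcal H}^2=\int(f^2+f'^2)$ and $c=1$. With $\kappa=\sqrt{1+1/\lambda}$, Lemma 1 gives $f_\lambda(x)=e^{-\kappa|x|}$ and $D(\lambda)=2\lambda\kappa$.

Let $p$ be the indicator of $[-r,r]$, and set $\tau=\int_{|x|>r}f_\lambda^2=e^{-2\kappa r}/\kappa$. Inequality (4) becomes
$$1\le\frac{D(\lambda)-C_\lambda(0)}{\tau}\le\kappa^2.$$

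The ratio can also be computed exactly. The minimizer $f$ is even, solves $f''=\kappa^2f$ on $(0,r)$, and satisfies $f(0)=1$ and $f'(r)=-f(r)$. Its energy is $-2\lambda f'(0^+)$, which gives
$$\frac{D(\lambda)-C_\lambda(0)}{\tau}=\frac{4\kappa^2}{(\kappa+1)^2+(\kappa^2-1)e^{-2\kappa r}}.$$
The denominator lies between $4$ and $4\kappa^2$, in agreement with (4).

## 5 Conclusion and future work

The relation between leverage scores and density found in [7] follows from the elementary inequality (4). The inequality also explains the factor $\lambda$ in Assumption 2: it compensates for the denominator $p+c\lambda$ in regions where $p$ vanishes. Our argument uses a bounded density in an essential way. An analogue of (4) for empirical measures could give a similarly short route to finite sample results such as those of [3].

## A Proofs

### A.1 Proof of Theorem 1

Translations are isometries of $\mathcal H$. Hence $C_{\lambda,p}(z)=p(z)\,C_{\lambda/p(z),\tilde p}(0)$, where $\tilde p=p(z+\cdot)/p(z)$. We may therefore assume that $z=0$ and $p(0)=1$, and must show that $C_\lambda(0)\sim D(\lambda)$.

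**Completing the square.** The feasible functions are exactly the $f_\lambda+h$ with $h\in\mathcal H$ and $h(0)=0$. Adding $\int(p-1)(f_\lambda+h)^2$ to both sides of (3) gives
$$J_p(f_\lambda+h)-D(\lambda)-\int(p-1)f_\lambda^2=\lambda\|h\|_{\mathcal H}^2+\int\Big(ph^2+2(p-1)f_\lambda h\Big).$$
All integrals converge because $p$ is essentially bounded and $\mathcal H\subset L^2$. The right side vanishes for $h=0$. For any $h$, inequality (2) shows that it is at least
$$\int\Big((p+c\lambda)h^2+2(p-1)f_\lambda h\Big)\ \ge\ -\int\frac{(p-1)^2}{p+c\lambda}\,f_\lambda^2,$$
where we applied $at^2+2bt\ge-b^2/a$ at each point. Taking the infimum over $h$ proves (4).

**Passing to the limit.** Let $w_\lambda=|p-1|+(p-1)^2/(p+c\lambda)$. For $\lambda\le1$, we have $w_\lambda\le M/\lambda$ almost everywhere. Since $p(x)\to1$ as $x\to0$, the supremum $\delta(\lambda)$ of $w_\lambda$ over $\|x\|\le\varepsilon(\lambda)$ tends to $0$. By (4), the bound $\int f_\lambda^2\le D(\lambda)$ and Assumption 2,
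$$|C_\lambda(0)-D(\lambda)|\le\int w_\lambda f_\lambda^2\le\delta(\lambda)D(\lambda)+\frac M\lambda\int_{\|x\|\ge\varepsilon(\lambda)}f_\lambda^2=o\big(D(\lambda)\big).\qquad\blacksquare$$

### A.2 Proof of Lemma 1

The function $u_\lambda$ is even and satisfies $0<u_\lambda\le\min(1,\hat q/\lambda)$. Thus $u_\lambda$, $u_\lambda^2$ and $u_\lambda^2/\hat q$ are integrable. The inverse Fourier transform $g$ of $u_\lambda$ therefore belongs to $\mathcal H$, and $g(0)=(2\pi)^{-d}\int u_\lambda>0$. For $h\in\mathcal H$, Parseval's formula, (1) and the reproducing property give
$$\int hg+\lambda\langle h,g\rangle_{\mathcal H}=\frac1{(2\pi)^d}\int\hat h\,u_\lambda\Big(1+\frac\lambda{\hat q}\Big)=\frac1{(2\pi)^d}\int\hat h=\langle h,q\rangle_{\mathcal H}=h(0).$$
Set $f_\lambda=g/g(0)$. The choice $h=g$ shows that $J_1(f_\lambda)=1/g(0)$. When $h(0)=0$, the same identity shows that the cross term in $J_1(f_\lambda+h)$ vanishes, so
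$$J_1(f_\lambda+h)=1/g(0)+J_1(h).$$
Since $J_1\ge0$, we obtain $D(\lambda)=1/g(0)$, and all the assertions follow. $\blacksquare$

### A.3 Proofs for Section 3.3

**Proof of Lemma 2 (i).** Here $u_\lambda=1/(1+\lambda P^\gamma)$. With $t=\lambda^{1/m}$, the substitution $\omega=\xi/t$ in Lemma 1 gives
$$\frac{t^d}{D(\lambda)}=\frac1{(2\pi)^d}\int\frac{d\xi}{1+\big(Q(\xi)+t^{2s}R(\xi/t)\big)^\gamma}.$$
The term $t^{2s}R(\xi/t)$ is nonnegative, and it tends to $0$ with $t$ because $\deg R<2s$. The function $(1+Q^\gamma)^{-1}$ is integrable because $m>d$. By dominated convergence, the right side tends to $q_0$. $\blacksquare$

**Proof of Lemma 2 (ii).** Fix a coordinate $i$, and write $\partial=\partial/\partial\omega_i$ and $u=u_\lambda$. Then $u$ solves a logistic equation in which $\lambda$ does not appear:
$$\partial u=-\gamma\,u(1-u)\,\frac{\partial P}{P}.$$
We claim that, for $n\ge1$, the derivative $\partial^nu$ is a finite sum of terms $B(u)\,T/P^n$. Here $B$ and $T$ are polynomials independent of $\lambda$, with $B(0)=B(1)=0$ and $\deg T\le(2s-1)n$. The case $n=1$ is the equation above, and the induction step is
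$$\partial\Big(B(u)\frac T{P^n}\Big)=-\gamma\,u(1-u)B'(u)\,\frac{T\,\partial P}{P^{n+1}}+B(u)\,\frac{P\,\partial T-nT\,\partial P}{P^{n+1}}.$$

Since $0<u<1$, we have $|B(u)|\le Mu(1-u)$. Since $P\ge1+Q\ge(1+\|\omega\|)^{2s}/M$, we have $|T|/P^n\le MP^{-n/(2s)}$. Finally, with $\theta=\min(1,n/m)$ and using $P\ge1$,
$$1-u\le(1-u)^\theta\le(\lambda P^\gamma)^\theta\le\lambda^\theta P^{n/(2s)}.$$
These three bounds give
$$|\partial^nu|\le M\lambda^\theta u .$$
(For $m\le n<2m$, this is the estimate of [7, Lemma 9].) As $\hat f_\lambda=D(\lambda)u$, Parseval's formula yields
$$\int x_i^{2n}f_\lambda^2=\frac1{(2\pi)^d}\int|\partial^n\hat f_\lambda|^2\le M\lambda^{2\theta}\int f_\lambda^2\le M\lambda^{2\theta}D(\lambda).$$
To conclude, sum over $i$ and use $\|x\|^{2n}\le d^n\sum_ix_i^{2n}$. $\blacksquare$

**Proof of Lemma 2 (iii).** Apply (ii) with $n=\lceil m\rceil$. By Markov's inequality, there is a constant $M$ such that, for all $r>0$,
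$$\int_{\|x\|\ge r}f_\lambda^2\le Mr^{-2n}\lambda^2D(\lambda).\tag{5}$$
For $r=\lambda^l$ with $2nl<1$, the right side is $o(\lambda D(\lambda))$. $\blacksquare$

**Proof of Corollary 2.** Normalize as in Appendix A.1. Since $f_\lambda$ is even, we may replace $p(x)-1$ by $\frac12(p(x)+p(-x))-1$ in $\int(p-1)f_\lambda^2$. The absolute value of this function is at most $M\|x\|^\beta$ almost everywhere, by hypothesis near the origin and by boundedness elsewhere.

On a sufficiently small fixed ball $\|x\|\le r$, we also have $p\ge1/2$ and
$$(p-1)^2\le M\big(\|x\|^2+\|x\|^{2\beta}\big)\le M\|x\|^\beta.$$
Hence (4) gives
$$|C_\lambda(0)-D(\lambda)|\le M\int\|x\|^\beta f_\lambda^2+\frac M\lambda\int_{\|x\|\ge r}f_\lambda^2.$$
Note that $m=2s\gamma\ge2\ge\beta$. By Hölder's inequality and Lemma 2 (ii) with $n=1$,
$$\int\|x\|^\beta f_\lambda^2\le\Big(\int\|x\|^2f_\lambda^2\Big)^{\beta/2}\Big(\int f_\lambda^2\Big)^{1-\beta/2}\le M\lambda^{\beta/m}D(\lambda).$$
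By (5), the remaining term is at most $M\lambda D(\lambda)$, and $\lambda\le\lambda^{\beta/m}$ for $\lambda\le1$. $\blacksquare$
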